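# A Tight Trade-off between Over-parametrization and Training Time on Incoherent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Yang showed that quadratic width suffices to train a two-layer ReLU network on $n$ inputs with inner products $O(1/\sqrt n)$, under an additional spectral assumption. We determine what the inner-product assumption alone requires. Suppose the inner products are at most $\theta/\sqrt n$ with $\theta\le n^{1/15}$, and put $K=n\min\{1,\theta^2\}\log(1/\delta)$, where $\delta$ is the failure probability. Up to an additive polylogarithmic term, the worst-case width at which gradient flow reaches zero loss is $\Theta(K/\log K)$. Between this width and $K$, the worst-case training time at width $m$ is $\exp(\Theta(K/m))$, up to a logarithmic factor.

## 1 Introduction

Gradient methods fit arbitrary labels once a ReLU network is wide enough [LL18, DZPS19]. The usual proof shows that the Gram matrix of the network hardly changes during training. Song and Yang [SY19] sharpened this proof and introduced data-dependent parameters that reduce the width. The easiest one to check is $\theta$, which bounds the inner products of the inputs by $\theta/\sqrt n$.

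Their bound is quadratic in $n$ even at $\theta=0$, where the data points do not interact at all. It also depends on a spectral parameter $\alpha$, and it says nothing about narrower networks. This leads to our question:

*If all we know about the data is $\theta$, how narrow can the network be, and how does training degrade as the width approaches that limit?*

We give matching upper and lower bounds.

- Training takes logarithmic time at width $O(K)$, with no spectral assumption.
- Training still succeeds down to width $O(K/\log K)$, in time exponential in $K/m$. In this range the least eigenvalue of the network's Gram matrix can tend to zero with $n$ along the trajectory.
- Both the exponential slowdown and the threshold $K/\log K$ are unavoidable, including their dependence on $\theta$ and $\delta$.

### 1.1 Our Results

**Assumption 1.1 (Incoherent data).** For all $i\ne j$ in $[n]$,
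$$\|x_i\|=1,\qquad |y_i|\le1,\qquad |x_i^\top x_j|\le\theta/\sqrt n .$$

Throughout, $n$ exceeds an absolute constant, $0<\theta\le n^{1/15}$, $1/n\le\delta\le1/4$, and
$$K:=n\min\{1,\theta^2\}\log(1/\delta).$$

Let $G_{ij}=x_i^\top x_j$. The assumption allows $G$ to be singular, and it allows $\|G\|$ to have order $\theta\sqrt n$. Random unit vectors in dimension $d=\Omega(n^{13/15}\log n)$ satisfy it with high probability.

**Theorem 1.2 (Informal version of Theorem 3.1).** If $m=\Omega(K/\log(K+2)+\mathrm{poly}(\log n))$, then with probability $1-\delta$ gradient flow reaches training error $\epsilon$ in time $\exp(O(1+K/m))\log(n/\epsilon)$.

**Theorem 1.3 (Informal version of Theorem 4.1).** Let $\mathrm{poly}(\log n)\le m\le cK$ for a small constant $c$. There are data satisfying Assumption 1.1 on which, with probability greater than $\delta$, the training error stays at least $1$ until time $\exp(cK/m)$. If $m\log m\le cK$, it stays at least $1$ forever.

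*Table 1. Sufficient widths for constant $\delta$. Least-eigenvalue parameters are treated as constants, and additive polylogarithmic terms are omitted. For gradient descent, time means step size times number of iterations.*

| Reference | Width | Time | Further conditions |
|---|---|---|---|
| [DZPS19] | $n^6$ | $\log(n/\epsilon)$ | |
| [SY19] | $n^2\alpha(\alpha+\theta^2)\log^3n$ | $\log(n/\epsilon)$ | |
| [OS20] | $n\lVert G\rVert^3$ | $\log(n/\epsilon)$ | balanced output signs |
| [Raz22] | $(n+(n/d)^4)\,\mathrm{poly}(\log n)$ | $\log(n/\epsilon)$ | random inputs |
| Theorem 1.2 | $n\min\{1,\theta^2\}$ | $\log(n/\epsilon)$ | $\theta\le n^{1/15}$ |
| Theorem 1.2 | $K/\log K$ | $K^{0.001}\log(n/\epsilon)$ | $\theta\le n^{1/15}$ |

For $\theta=1$ and constant $\delta$, the bound of [OS20] can be as large as $n^{5/2}$, while the true threshold is $\Theta(n/\log n)$.

The earlier results in the table come with explicit step sizes. Ours concern gradient flow. On finite time intervals they transfer to gradient descent with a sufficiently small step, which we do not quantify (Remark 2.2).

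Several related results use other training schemes. Boursier, Pillaud-Vivien and Flammarion [BPF22] analyze orthogonal inputs. Dana, Pillaud-Vivien and Bach [DPB25] train both layers and obtain width $O(\log n)$ when $\|G-I\|\lesssim n^{-1/2}$. Assumption 1.1 guarantees this only for $\theta\lesssim1/n$. Munteanu, Omlor, Song and Woodruff [MOSW22] obtain quadratic width with a coupled initialization. Their $\Omega(n)$ lower bound uses data that narrow networks cannot represent, whereas a single neuron can fit the data in Theorem 1.3.

### 1.2 Technical Overview

Fix a data point. The other points exert nearly the same force on all of its pre-activations, up to the sign of the output weight. We call this force the *push*. Its total size is $O(\sqrt{K/m})$. Keeping the Gram matrix fixed requires the push to be small. However, a fraction $\exp(-\Theta(K/m))$ of the neurons start too far from zero to be switched off, and such neurons exist until $K/m$ has order $\log m$. This explains both theorems.

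Three obstacles stand between this picture and the upper bound.

1. The point's own residual also moves its neurons. We show that only the push can increase their record displacement.
2. Nearly all neurons might become active, so that the push cancels the point's own gradient. A monotone quantity, built from the heights of the neurons above a moving balance point, rules this out.
3. Slow convergence permits a long path, and hence a larger push. We break this circle by showing that a point with few active neurons has a small residual. This gives a Łojasiewicz inequality that bounds the path length independently of the rate.

We borrow several ideas. Sign changes in a Frobenius ball and Hermite expansions of the kernel are used in [OS20], and matrix concentration over neurons is used in [SY19]. Razborov [Raz22] distinguishes sign changes concentrated on a few inputs from those spread over many. He prevents the former by taking $m\gg n$, while we allow them. Keeping some neurons active at each point is the idea of [DPB25]. Bounding path length by a gradient inequality is due to Łojasiewicz [Łoj84].

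### 1.3 Open Problems

**Open Problem 1.4.** Up to what value of $\theta$ does the threshold remain $\Theta(n/\log n)$ for constant $\delta$?

**Open Problem 1.5.** Does Theorem 1.2 hold for gradient descent with step size $1/\mathrm{poly}(n)$?

**Roadmap.** Section 2 defines the model. Section 3 proves the upper bound, and Section 4 proves the lower bound. Appendix A lists standard tools, and Appendix B proves the estimates at initialization.

**Notation.** We write $\phi(t)=\max\{t,0\}$, and $\gamma$ denotes a standard Gaussian variable. The average over neurons is $\langle b_r\rangle=\frac1m\sum_r b_r$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\circ$ is the entrywise product. The vector $e_I$ equals $e$ on $I$ and is zero elsewhere. We put $\theta_-=\min\{1,\theta\}$ and $\theta_+=\max\{1,\theta\}$. The notation $\widetilde O$ hides fixed powers of $\log n$.

## 2 Problem Formulation

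The model is that of [DZPS19, SY19]:
$$f(W,x,a)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(w_r^\top x).$$
The weights $w_r(0)\sim\mathcal N(0,I)$ and the uniform signs $a_r\in\{\pm1\}$ are independent. Only $W$ is trained. Put $u_i=f(W,x_i,a)$, $e=y-u$ and $z_{ri}=w_r^\top x_i$. The loss is $\frac12\|e\|^2$.

Neuron $r$ is *active* at $i$ if $z_{ri}>0$ and *inactive* if $z_{ri}<0$. A *pattern* is a matrix $S=(s_{ri})\in[0,1]^{m\times n}$ equal to $1$ on active pairs and $0$ on inactive pairs.

**Definition 2.1.** A *trajectory* of gradient flow is a locally Lipschitz curve $W(t)$, $t\ge0$, with a measurable choice of patterns $S(t)$, such that for almost every $t$,
$$\dot w_r=\frac{a_r}{\sqrt m}\,g_r,\qquad g_r:=\sum_ie_is_{ri}x_i .$$

**Remark 2.2.** This is an upper semicontinuous differential inclusion with convex compact values and linear growth. Hence trajectories exist, and as the step size tends to zero, every limit of interpolated gradient descent on a bounded interval is a trajectory [Fil88, §7]. Our theorems hold for all trajectories. Their bounds at a fixed time therefore hold, up to any prescribed error, for gradient descent with a small enough step. See [PC22] for a similar reduction.

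All statements about derivatives are meant almost everywhere. A Lipschitz function has zero derivative almost everywhere on each level set, so
$$\tfrac{d}{dt}\phi(z_{ri})=s_{ri}\dot z_{ri}=\mathbf 1_{z_{ri}>0}\,\dot z_{ri}=\mathbf 1_{z_{ri}\ge0}\,\dot z_{ri}.\tag{1}$$
Writing $v:=\|\dot W\|_F=\langle\|g_r\|^2\rangle^{1/2}$, we obtain
$$\tfrac{d}{dt}\|e\|^2=-2v^2.\tag{2}$$

We split the velocity of $z_{ri}$ into the push, the point's own term, and noise:
$$\sqrt m\,a_r\dot z_{ri}=x_i^\top g_r=P_i+e_is_{ri}+\xi_{ri},\tag{3}$$
$$P_i:=\sum_{j\ne i}G_{ij}e_j\langle s_{rj}\rangle,\qquad \xi_{ri}:=\sum_{j\ne i}G_{ij}e_j\big(s_{rj}-\langle s_{rj}\rangle\big).$$

**Definition 2.3.** A family $(a_r,z_r)_{r\in[m]}$ is *$\epsilon$-regular* if, for both signs $a$,
$$\big|\langle\mathbf 1_{a_r=a,\ z_r>t}\rangle-\tfrac12\Pr[\gamma>t]\big|\le\epsilon\quad\text{for all }t\in\mathbb R,$$
$$\big|\langle\mathbf 1_{a_r=a}\,\phi(z_r-t)\rangle-\tfrac12\mathbb E\,\phi(\gamma-t)\big|\le\epsilon\quad\text{for all }t\ge0.$$

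**Lemma 2.4.** Let $m\ge\log^7n$. With probability at least $1-n^{-3}$, for every $i$ the family $(a_r,z_{ri}(0))_r$ is $m^{-1/3}$-regular and $|e_i(0)|=O(\sqrt{\log n})$.

The proof is in Appendix B.1.

## 3 Width $K/\log K$ Suffices

**Theorem 3.1.** There are absolute constants $C,C'$ with the following property. Let Assumption 1.1 hold, and let $m\ge\log^Cn$ and $m\log m\ge CK$. With probability at least $1-\delta$, every trajectory satisfies
$$\|e(t)\|\le\exp(-t/T_m)\,\|e(0)\|\quad\text{for all }t\ge0,\qquad T_m:=\exp\big(C'(1+K/m)\big).$$

**Choice of parameters.** We assume these hypotheses throughout the section, and set
$$\mu=\frac{\theta}{\sqrt n},\qquad m_0=\min\{m,n\},\qquad\rho=m_0^{-1/200},\qquad\zeta=\big(\theta_+m_0^{-1/2}\big)^{1/3},$$
$$E_0=C_0\sqrt{n\log(1/\delta)},\qquad D=C_1E_0 .$$
The constants are chosen large in the order $C_0,C_1,C$, and then $n$ is large. In particular, each fixed positive power of $m_0$ used below dominates the factors hidden in $\widetilde O$.

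Considering $m\le n^2$ and $m>n^2$ separately gives $K/m\le(2/C)\log m_0$. Hence $n\theta_-^2=\widetilde O(m_0)$. When $\theta>1$ this says $n=\widetilde O(m_0)$, so in every case $\theta_+=\widetilde O(m_0^{1/15})$. It follows that
$$\|G\|\le1+\theta\sqrt n=\widetilde O(m_0\zeta^3),\qquad\frac{\theta_-D}{\sqrt m}=\widetilde O(1),\qquad\theta_+\sqrt\zeta=\widetilde O(m_0^{-1/180}).\tag{4}$$
Thus any quantity of size $\widetilde O(\theta_+\sqrt\zeta)$ is at most $\rho$.

### 3.1 Concentration at initialization

Let $\Sigma_{ri}=\operatorname{sgn}z_{ri}(0)$. The matrix $\Psi$ below supplies test directions for the gradient. Its construction removes the Hermite components of degrees $0$ and $1$, which are sensitive to large eigenvalues of $G$.

**Lemma 3.2.** With probability at least $1-\delta/2-n^{-3}$:

1. $\|e(0)\|\le E_0$ and $\|\Sigma\|^2=\widetilde O(mn\zeta)$.
2. There is $\Psi\in[-2,2]^{m\times n}$ such that, for an absolute constant $c_1\ge1/4$,
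$$\|\Psi\|^2=\widetilde O(m+n),\qquad\|G\circ\Psi^\top\Psi\|\le2m,\qquad\big\|G\circ\tfrac1mS(0)^\top\Psi-c_1I\big\|\le\rho .$$

The proof is in Appendix B.2. From now on we work on the events of Lemmas 2.4 and 3.2. Together they have probability at least $1-\delta$.

### 3.2 Bounding the noise and the gradient when $W$ is in a ball

**Lemma 3.3.** Let $\|W-W(0)\|_F\le D$, let $S$ be a pattern for $W$, and put $F=S-S(0)$.

1. For every $i$, $\langle\xi_{ri}^2\rangle^{1/2}\le\rho\,\theta_-\|e\|$.
2. If each column of $F$ indexed by $I\subseteq[n]$ has at most $m/32$ nonzero entries, then $\|e_I\|\le8v+11\rho\|e\|$.

*Proof.* If $F_{ri}\ne0$, then $|z_{ri}(0)|\le\zeta$ or $|z_{ri}-z_{ri}(0)|\ge\zeta$. By regularity, $O(mn\zeta)$ pairs are of the first kind. At most $\|G\|D^2/\zeta^2=\widetilde O(mn\zeta)$ are of the second. Hence $\|F\|_F^2=\widetilde O(mn\zeta)$.

For Part 1, put $q_j=G_{ij}e_j\mathbf 1_{j\ne i}$, so that $\|q\|\le\mu\|e\|$. The vector $(\xi_{ri})_r$ is obtained by centering $(\frac12\Sigma+F)q$. Therefore
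$$\langle\xi_{ri}^2\rangle^{1/2}=\widetilde O(\sqrt{n\zeta})\,\mu\|e\|=\widetilde O(\theta_+\sqrt\zeta)\,\theta_-\|e\|\le\rho\,\theta_-\|e\| .$$

For Part 2, put $U_r=\sum_{j\in I}e_j\Psi_{rj}x_j$. Then $\langle\|U_r\|^2\rangle\le2\|e_I\|^2$, so
$$\sqrt2\,v\|e_I\|\ge\langle g_r^\top U_r\rangle=e^\top\big(G\circ\tfrac1mS(0)^\top\Psi\big)e_I+e^\top\big(G\circ\tfrac1mF^\top\Psi\big)e_I .$$
The diagonal entries of the last matrix indexed by $I$ have absolute value at most $1/16$. Its off-diagonal part has Frobenius norm at most
$$\frac\mu m\|F\|_F\|\Psi\|=\widetilde O\big(\theta\sqrt{\zeta(1+n/m)}\big)=\widetilde O(\theta_+\sqrt\zeta)\le\rho .$$
Thus $\sqrt2\,v\ge\frac3{16}\|e_I\|-2\rho\|e\|$. ∎

### 3.3 Each point keeps active and inactive neurons

The next lemma concerns (3) at a single point, divided by $\sqrt m$.

**Lemma 3.4.** Let $z_1,\dots,z_m$ be Lipschitz on $[0,T]$, with pattern $(s_r)$, and suppose
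$$\dot z_r=a_r(P+hs_r+\xi_r),\qquad h=h_0-\langle a_r\phi(z_r)\rangle,$$
where $h_0$ is constant and $P,\xi_r$ are bounded and measurable. Put $M=1+\int_0^T|P|$ and $\Xi_r=\int_0^T|\xi_r|$. Suppose that $(a_r,z_r(0))_r$ is $\epsilon$-regular and
$$|h_0|\le\epsilon,\qquad\langle\Xi_r\rangle\le\epsilon,\qquad0<100\epsilon\le p\le\tfrac14\Pr[\gamma>M+2].$$
Then at every time in $[0,T]$:

1. For each sign, at least $pm$ neurons of that sign are active and at least $pm$ are inactive.
2. For every $r$, $\phi(z_r)\le\phi(z_r(0))+2M+\Xi_r$.
3. If $|h|\ge\tau:=500\epsilon/p$, then at least $m/5$ neurons are inactive.

*Proof.* **The record displacement.** Let $V(t)=\int_0^t(P+h)$ and $R(t)=\max_{[0,t]}|V|$. On an interval where $r$ is active, $z_r-a_rV$ changes by at most $\Xi_r$. This has two consequences.

(a) If $z_r(0)>R(t)+\Xi_r$, then $r$ is active throughout $[0,t]$, and $z_r(t)\ge z_r(0)+a_rV(t)-\Xi_r$.

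(b) By considering the last zero of $z_r$ before $t$, if there is one,
$$\phi(z_r(t))\le\max\big\{\phi(z_r(0)+a_rV(t)),\ a_rV(t)+R(t)\big\}+\Xi_r .$$

We claim that $hV<0$ whenever $|V|=R\in[1,M+1]$. By symmetry, suppose $V=-R$. For $a_r=1$, (b) gives
$$\phi(z_r)\le\phi(z_r(0)-R)+\Xi_r.$$
For $a_r=-1$, use the $2$-Lipschitz function $\chi(x)=2\phi(x)-\phi(x-1)$. It vanishes for $x\le0$ and is at most $x+2R$ for $x>0$. So (a) gives
$$\phi(z_r)\ge\chi(z_r(0)-R-\Xi_r)\ge\chi(z_r(0)-R)-2\Xi_r .$$
Since $\chi(x)-\phi(x)\ge\mathbf 1_{x>1}$, regularity yields
$$h\ge\tfrac12\Pr[\gamma>R+1]-7\epsilon\ge2p-7\epsilon>0,$$
which proves the claim.

Where $|V|<R$ we have $\dot R=0$. Where $|V|=R\in[1,M+1]$, the claim gives $\dot R=\operatorname{sgn}(V)(P+h)\le|P|$. Hence $R\le M$ on $[0,T]$, and Part 2 follows from (b).

Consider a neuron with $\Xi_r\le1$. If $z_r(0)>M+1$, it stays active by (a). If $z_r(0)<-M-1$, it stays inactive, because $|\dot z_r|\le|P|+|\xi_r|$ while it is inactive. For each sign, each of these groups has at least $(2p-3\epsilon)m$ members. This proves Part 1.

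**The balance point.** Define
$$\Gamma_t(b)=\langle a_r\phi(z_r(t)-a_rb)\rangle.$$
Its slope in $b$ is $-\langle\mathbf 1_{z_r>a_rb}\rangle$. This lies in $[-1,-p]$, by Part 1 applied to a sign with $a_rb\le0$. So $\Gamma_t(b)=h_0$ has a unique solution $b(t)$, and $b$ is Lipschitz. Since $h=\Gamma_t(b)-\Gamma_t(0)$,
$$hb\le0,\qquad p|b|\le|h|\le|b| .\tag{5}$$
In particular, $|b(0)|\le3\epsilon/p$.

Let $q_r=z_r-a_rb$ and $A=\{r:q_r>0\}$. Write $s_A,\xi_A$ for the averages of $s_r,\xi_r$ over $A$. Differentiating $\langle a_r\phi(q_r)\rangle=h_0$ gives $\dot b=P+hs_A+\xi_A$. Hence the push drops out:
$$\dot q_r=a_rh(s_r-s_A)+a_r(\xi_r-\xi_A).$$

Fix a sign $a$, and put
$$Q=\big\langle\mathbf 1_{a_r=a}\min\{\phi(q_r),\tau\}\big\rangle,\qquad A'=\{r:a_r=a,\ 0<q_r<\tau\}.$$
Then $\dot Q=\frac1m\sum_{r\in A'}\dot q_r$. We check that $ah\sum_{r\in A'}(s_r-s_A)\le0$.

- If $ah<0$, then $ab>0$. On $A'$ we have $z_r=q_r+ab>0$, so $s_r=1\ge s_A$.
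- If $ah>0$, then $ab<0$. Members of $A$ with sign $-a$ have $z_r=q_r+|b|>0$, so $s_r=1$. Members of $A\setminus A'$ with sign $a$ have strictly larger $z_r$ than all members of $A'$. Thus $A'$ carries the smallest values of $s_r$ in $A$, and their average is at most $s_A$.

It follows that $\dot Q\le2\langle|\xi_r|\rangle$, and therefore
$$Q(t)\le(\tfrac14+\epsilon)\tau+|b(0)|+2\epsilon\le(0.26+\epsilon)\tau .$$

Now suppose $|h|\ge\tau$, and take $a=\operatorname{sgn}h$. By (5), $ab\le-\tau$. Every neuron of sign $a$ with $z_r\ge0$ then has $q_r\ge\tau$, so there are at most $(0.26+\epsilon)m$ of them. At least $(\frac12-\epsilon)m$ neurons have sign $a$. Hence at least $(0.24-2\epsilon)m\ge m/5$ neurons are inactive. ∎

### 3.4 Convergence

*Proof of Theorem 3.1.* Set
$$\Phi=1+\frac{10\,\theta_-D}{\sqrt m},\qquad p=\tfrac14\Pr[\gamma>\Phi+3],\qquad\epsilon=\rho^{1/2},\qquad\tau=\frac{500\epsilon}p .$$
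Since $\Phi^2=O(1+K/m)$, for large $C$ we have
$$p\ge\exp(-O(1+K/m))\ge\rho^{1/10}.$$

Fix a trajectory and a time $T$. All integrals in the rest of this section are over $[0,T]$. Put $\Phi_i=m^{-1/2}\int|P_i|$, and suppose that
$$\int v\le D,\qquad\int\|e\|\le\rho^{-1/4}E_0,\qquad\max_i\Phi_i\le\Phi .\tag{6}$$
Claims 3.6, 3.7 and 3.8 show that all three inequalities are then strict. They hold at $T=0$ and their left sides are continuous in $T$, so they hold for all $T$. Claim 3.6 now proves the theorem, because $400/p^2\le T_m$ for a suitable $C'$. ∎

### 3.5 Technical Claims

Assume (6). Lemma 3.3 applies throughout $[0,T]$, and it gives
$$m^{-1/2}\int\langle\xi_{ri}^2\rangle^{1/2}\le\rho^{3/4}\theta_-E_0/\sqrt m\le\epsilon .\tag{7}$$
So Lemma 3.4 applies to every point $i$, with $h=h_i:=e_i/\sqrt m$, $h_0=y_i/\sqrt m$ and $M=M_i:=1+\Phi_i$.

Define the distance travelled at point $i$, and the set of points that travel far:
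$$\ell_i=\int\langle\dot z_{ri}^2\rangle^{1/2}\le\frac D{\sqrt m},\qquad B=\{i:\ell_i\ge10^{-3}\}.$$

**Claim 3.5.** The submatrix $G_{BB}$ has norm at most $2$. Also $m\sum_{i\in B}\ell_i^2\le2D^2$ and $m|B|\le2\cdot10^6D^2$.

*Proof.* Let $B'\subseteq B$ with $|B'|\le1+1/\mu$. Row sums give $\|G_{B'B'}\|\le2$, so
$$m\sum_{i\in B'}\langle\dot z_{ri}^2\rangle=\sum_{i\in B'}\langle(x_i^\top g_r)^2\rangle\le2v^2 .\tag{8}$$
Minkowski's inequality gives $m\sum_{i\in B'}\ell_i^2\le2D^2$, and hence $m|B'|\le2\cdot10^6D^2$. Then $\mu|B'|=\widetilde O(\theta\sqrt n/m)<1$ by (4). So $B$ has no subset of size $\lfloor1/\mu\rfloor+1$, and we may take $B'=B$. ∎

Let $\nu_i$ be the variance of $s_{ri}$ over $r$. It is at least the product of the active and inactive fractions at $i$.

**Claim 3.6.** On $[0,T]$,
$$p\|e\|\le20v,\qquad\|e_{B^c}\|\le9v,\qquad\sum_{i\in B}\nu_ie_i^2\le4v^2 .$$
Consequently $\|e(t)\|\le\exp(-p^2t/400)\|e(0)\|$ and $\int\|e\|<\rho^{-1/4}E_0$.

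*Proof.* Let $i\notin B$. At any given time, at most $m/100$ neurons have $|z_{ri}-z_{ri}(0)|\ge10^{-2}$. By regularity, at most $m/100$ have $|z_{ri}(0)|\le10^{-2}$. So Lemma 3.3 gives
$$\|e_{B^c}\|\le8v+11\rho\|e\| .$$

Taking standard deviations over $r$ in (3), we get
$$\sqrt{\nu_i}\,|e_i|\le\langle(x_i^\top g_r)^2\rangle^{1/2}+\rho\,\theta_-\|e\|.$$
By (8) and $\theta_-^2|B|=\widetilde O(1)$, this implies
$$\Big(\sum_{i\in B}\nu_ie_i^2\Big)^{1/2}\le\sqrt2\,v+\widetilde O(\rho)\|e\| .$$

Part 1 of Lemma 3.4 gives $\nu_i\ge p^2$. Adding the two bounds, we obtain $p\|e\|\le10v+\widetilde O(\rho)\|e\|$, so $p\|e\|\le20v$. Both error terms are then at most $v/2$, which proves the other two inequalities. The decay follows from (2). Finally, $400p^{-2}\le400\rho^{-1/5}<\rho^{-1/4}$. ∎

**Claim 3.7.** For every $i$, $\Phi_i\le3\ell_i+\frac12$ and $\Phi_i<\Phi$.

*Proof.* When $|h_i|\ge\tau$, at least a fifth of the neurons have $s_{ri}=0$, by Part 3 of Lemma 3.4. Apply (3) to those neurons at such times, and to all neurons at other times. This gives
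$$\frac{|P_i|}{\sqrt m}\le\sqrt5\Big(\langle\dot z_{ri}^2\rangle^{1/2}+m^{-1/2}\langle\xi_{ri}^2\rangle^{1/2}\Big)+\min\{\tau,|h_i|\}.$$
By Claim 3.6,
$$\int\min\{\tau,|h_i|\}\le\frac{400\tau}{p^2}\Big(1+\log\frac{E_0}\tau\Big)=\widetilde O(\rho^{1/5}).$$
Together with (7), this proves $\Phi_i\le3\ell_i+\frac12$.

If $\theta\ge1$, the second assertion follows from $\ell_i\le D/\sqrt m$. If $\theta<1$, use $|B|/n=\widetilde O(1/m)$ and Claim 3.6:
$$|P_i|\le\mu\sum_j|e_j|\le\theta\|e_{B^c}\|+\theta\sqrt{|B|/n}\,\|e\|\le10\,\theta v .$$
Hence $\Phi_i\le10\,\theta D/\sqrt m<\Phi$. ∎

**Claim 3.8.** We have $\int v\le D/2$.

*Proof.* The implied constants in this proof do not depend on $C_1$. For $i\in B$, Claim 3.7 gives $M_i=O(\ell_i)$. So Claim 3.5 gives
$$\sum_{i\in B}mM_i^2=O(D^2).\tag{9}$$

Fix a time and a point $i\in B$ with $|h_i|\ge\tau$. Let $p_i>0$ be its active fraction. By Part 2 of Lemma 3.4 and regularity, for every $x>0$,
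$$|h_i|\le\epsilon+\langle\phi(z_{ri})\rangle\le p_i(x+2M_i)+\mathbb E\,\phi(\gamma-x)+4\epsilon .$$
Take $x=p_i^{-1/4}$. Since $\mathbb E\,\phi(\gamma-x)\le\frac32x^{-3}$ and $4\epsilon\le|h_i|/10$, we obtain
$$|h_i|\le5M_i\,p_i^{3/4}.$$
Part 3 of Lemma 3.4 gives $\nu_i\ge p_i/5$. Thus $e_i^2=O(mM_i^2\nu_i^{3/2})$, or equivalently,
$$e_i^2=O\big((mM_i^2)^{2/5}(\nu_ie_i^2)^{3/5}\big).$$

By Hölder's inequality, (9) and Claim 3.6, these points contribute $O(D^{4/5}v^{6/5})$ to $\|e\|^2$. The other points of $B$ contribute at most $m\tau^2|B|=O(\tau^2D^2)$. The points outside $B$ contribute $O(v^2)$. So, for an absolute constant $C_2$,
$$\|e\|\le C_2\big(v+D^{2/5}v^{3/5}+\tau D\big).$$

Recall that $\|e\|\le E_0\le D$. While $\|e\|\ge2C_2\tau D$, the last display gives $\|e\|/v=O((D/\|e\|)^{2/3})$. At all times with $e\ne0$, we have $\|e\|/v\le20/p$, and (2) gives
$$v=-\frac{\|e\|}v\,\frac d{dt}\|e\|.$$
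Changing variables to $x=\|e\|$,
$$\int v\le O(1)\int_0^{E_0}(D/x)^{2/3}\,dx+\frac{40C_2\tau D}p=O\big(C_1^{-1/3}+\rho^{3/10}\big)D .$$
This is at most $D/2$ when $C_1$ and $n$ are large. ∎

## 4 The Trade-off Is Tight

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $\log^7n\le m\le cK$. There are data in $\mathbb R^n$ satisfying Assumption 1.1, with all labels equal to $1$ and $\|G-I\|\le\frac12$, such that with probability greater than $\delta$ every trajectory satisfies
$$u_n(t)\le0\qquad\text{for }1\le t\le\exp(cK/m).$$
If $m\log m\le cK$, then this holds for all $t\ge1$.

Since $\|e\|$ is non-increasing, Theorem 1.3 follows.

### 4.1 The data and the initialization

Let $\epsilon$ now denote a small absolute constant. Choose $0<\theta_0\le\epsilon\theta_-$, and redefine $\mu=\theta_0/\sqrt n$. Take orthonormal vectors $x_0,x_1,\dots,x_{n-1}$, and put
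$$x_n=-\mu\sum_{j=1}^{n-1}x_j+\sqrt{1-(n-1)\mu^2}\;x_0 .$$
The inputs are $x_1,\dots,x_n$, so $\|G-I\|\le\epsilon$. Below, $j$ ranges over $[n-1]$. Define
$$\omega=\mathbb E[e_j(0)\mid a]=1-\frac{\sum_ra_r}{\sqrt{2\pi m}},\qquad\kappa=\omega\mu(n-1),\qquad\sigma=\frac\kappa{\sqrt m}.$$

**Lemma 4.2.** There is an event $\mathcal E$, depending only on the signs and of probability at least $\frac32\delta$, on which $\omega\ge1$ and $\omega=\Theta(\sqrt{\log(1/\delta)})$. Given any signs in $\mathcal E$, the following hold for all $r$ with probability at least $1-n^{-3}$:
$$\sum_je_j(0)^2\le2\omega^2(n-1),\qquad\Big|\sum_je_j(0)s_{rj}(0)-\frac{\omega(n-1)}2\Big|\le\epsilon n,\qquad\#\{j:|z_{rj}(0)|\le\epsilon^2\}\le\epsilon^2n .$$

The proof is in Appendix B.3. We work on these events and on the event of Lemma 2.4. We will take $\theta_0/\theta_-$ to be an absolute constant. Then $\sigma^2=\Theta(K/m)$, and a small $c$ makes $\sigma$ larger than any prescribed constant.

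### 4.2 Computing the push on the last point

Put $c_r=\mu\sum_je_js_{rj}$. The dynamics are
$$\sqrt m\,\dot z_{rj}=a_r(e_js_{rj}-\mu e_ns_{rn}),\qquad\sqrt m\,\dot z_{rn}=a_r(e_ns_{rn}-c_r).\tag{10}$$

**Lemma 4.3.** For small enough $\epsilon$, each trajectory admits a function $\xi\ge0$ with $\int_0^\infty\xi\le\sigma/1000$ such that, for all $r$,
$$\Big|\frac{c_r(t)}{\sqrt m}-\frac\sigma2\exp(-t/2)\Big|\le\xi(t).$$

*Proof.* Let $Y=|e_n|\langle s_{rn}\rangle$ and $Z=\mu\sum_j|e_j|$. By (10) and the last form of (1),
$$\big|\dot e_j+\langle s_{rj}\rangle e_j\big|\le\mu Y,\qquad\tfrac d{dt}|e_n|\le-Y+Z .\tag{11}$$

Suppose that $\langle|z_{rj}(t)-z_{rj}(0)|\rangle\le\epsilon^2$ for all $j$ and all $t\le T$. Regularity and Markov's inequality give $|\langle s_{rj}\rangle-\frac12|\le3\epsilon$ on $[0,T]$. For $t\le T$, (11) then yields
$$\int_0^t|e_j|\le3|e_j(0)|+3\mu\int_0^tY,\qquad\int_0^tZ\le5\kappa+3\epsilon^2\int_0^tY .$$
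Since $|e_n(0)|\le\sqrt m\le\kappa$, the second inequality in (11) gives
$$|e_n(t)|+\int_0^tY\le7\kappa .$$
Also $\mu\kappa\le\epsilon^2\omega=O(\sqrt{\log n})$. Hence $\int_0^t|e_j|=O(\sqrt{\log n})$, and (10) gives
$$\langle|z_{rj}(t)-z_{rj}(0)|\rangle=O\big(\sqrt{\log n/m}\big)<\epsilon^2 .$$
By continuity, all these estimates hold for all times.

Put $d_j=e_j-e_j(0)\exp(-t/2)$. Then $d_j(0)=0$ and $|\dot d_j+d_j/2|\le3\epsilon|e_j|+\mu Y$. Therefore
$$\mu\sum_j\int_0^\infty|d_j|\le6\epsilon\int_0^\infty Z+2\epsilon^2\int_0^\infty Y=O(\epsilon\kappa).$$

Let $t_0=2\log(1/\epsilon)$. For $t\le t_0$, (10) and $|e_n|\le7\kappa$ show that every $z_{rj}$ has moved by less than $\epsilon^2$. By Lemma 4.2 and Cauchy–Schwarz, the sum
$$\mu\sum_j|e_j(0)|\,|s_{rj}(t)-s_{rj}(0)|$$
is $O(\epsilon\kappa)$ for $t\le t_0$, and it is $O(\kappa)$ for all $t$. Using the middle estimate of Lemma 4.2, we conclude that
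$$\Big|c_r-\frac\kappa2\exp(-t/2)\Big|\le\mu\sum_j|d_j|+O(\kappa)(\epsilon+\mathbf 1_{t>t_0})\exp(-t/2).$$
The right side does not depend on $r$, and its integral is $O(\epsilon\kappa)$. ∎

### 4.3 Main result

*Proof of Theorem 4.1.* Write $z_r=z_{rn}$, $s_r=s_{rn}$, $h=e_n/\sqrt m$ and $P=\frac\sigma2\exp(-t/2)$. By Lemma 4.3, there are functions $\xi_r$ with $|\xi_r|\le\xi$ such that
$$\dot z_r=a_r(hs_r-P+\xi_r),\qquad\dot h=-\langle s_r\rangle h+\langle\mathbf 1_{z_r\ge0}(P-\xi_r)\rangle .$$
Since $|h(0)|\le\sigma/1000$, the second equation gives
$$-0.002\sigma\le h(t)\le\sigma(1-\exp(-t/2))+0.002\sigma .\tag{12}$$

**Positive neurons switch off.** For $a_r=1$, integrate $\dot z_r\le\phi(h)-P+\xi$ and use (12):
$$z_r(1)\le z_r(0)+\big(3\exp(-\tfrac12)-2+0.003\big)\sigma\le z_r(0)-0.177\sigma .$$
If $z_r(0)\le\sigma/6$, then $z_r(1)\le-0.01\sigma$. While this neuron is inactive, $\dot z_r\le\xi$, so it never returns to zero. Thus
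$$a_r=1,\ z_r(0)\le\sigma/6\quad\Longrightarrow\quad z_r(t)<0\ \text{ for all }t\ge1.\tag{13}$$

**Permanent failure.** Take $\theta_0=\epsilon\theta_-$. There is an absolute constant $c_2>0$ such that $m\log m\le c_2K$ implies $\sigma^2\ge144\log m$ on $\mathcal E$. Given the signs, $\max_rz_r(0)\le\sigma/6$ then holds with probability at least $1-1/m$. In that case (13) gives $u_n(t)\le0$ for all $t\ge1$. The total probability is at least
$$\tfrac32\delta(1-1/m)-2n^{-3}>\delta.$$

**Slow recovery.** Now suppose $m\log m>c_2K$. Choose the constant $\theta_0/\theta_-$ so small that $\sigma^2\le\log m$ on $\mathcal E$. The regularity error $m^{-1/3}$ is then at most $\exp(-\sigma^2/3)$.

Let $T$ be the smaller of $\exp(\sigma^2/800)$ and the first time $t\ge1$ with $h(t)\le0$. By (12), $\int_0^T\phi(-h)\le0.002\sigma$. Put
$$V(t)=\int_0^t(h-P-\xi).$$

An active neuron with $a_r=-1$ satisfies $\dot z_r\le-\dot V$. Suppose $V(t)=\max_{[0,t]}V$. If such a neuron is active at time $t$, it has no earlier zero, because $V$ has not decreased since the last one. Hence $\phi(z_r(t))\le\phi(z_r(0)-V(t))$ for every negative neuron. If also $V(t)\ge\sigma/20$, regularity gives
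$$\dot V\le h\le\tfrac12\mathbb E\,\phi(\gamma-\sigma/20)+2m^{-1/3}\le\exp(-\sigma^2/800).$$
So the running maximum of $V$ is at most $\sigma/20+1$ on $[0,T]$.

Every neuron satisfies $a_r\dot z_r\le\dot V+\phi(-h)+2\xi$. Therefore, on $[0,T]$,
$$a_r(z_r(t)-z_r(0))\le\sigma/20+1+0.004\sigma\le\sigma/12 .$$
Combining this with (13) and regularity, for $1\le t\le T$ we get
$$\begin{aligned}\frac{u_n(t)}{\sqrt m}&\le\big\langle\mathbf 1_{a_r=1,\ z_r(0)>\sigma/6}\,(z_r(0)+\tfrac\sigma{12})\big\rangle-\big\langle\mathbf 1_{a_r=-1}\,\phi(z_r(0)-\tfrac\sigma{12})\big\rangle\\&\le O(\sigma)\exp(-\sigma^2/72)-\tfrac12\Pr\big[\gamma>\tfrac\sigma{12}+1\big].\end{aligned}$$
For large $\sigma$, the last probability is at least $\exp(-\sigma^2/200)$. Hence $u_n<0$ on $[1,T]$.

In particular $h(T)>0$, so $T=\exp(\sigma^2/800)$. For a small enough $c\le c_2$, this is at least $\exp(cK/m)$. The events used have probability at least $\frac32\delta-2n^{-3}>\delta$. ∎

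**Remark 4.4.** Let $H(t)=G\circ\frac1mS(t)^\top S(t)$ be the Gram matrix of the network. Then $v^2=e^\top H(t)e$. On the event above, $\|e(0)\|\le n$, and $\|e\|\ge1$ until time $\exp(cK/m)$. By (2), at some time
$$\lambda_{\min}(H(t))\le\exp(-cK/m)\log n.$$
For $\theta=1$, constant $\delta$ and $m=\Theta(n/\log n)$, this is $n^{-\Omega(1)}$. So Theorem 3.1 cannot be proved by keeping $\lambda_{\min}(H(t))$ above a constant.

## 5 Conclusion

On incoherent data, the single quantity $K=n\min\{1,\theta^2\}\log(1/\delta)$ governs worst-case training. Width of order $K$ gives logarithmic training time. Smaller widths cost time exponential in $K/m$, and below order $K/\log K$ training can fail permanently.

## A Probability Tools

We use the scalar Hoeffding and Bernstein inequalities and Gaussian concentration for Lipschitz functions [Ver18], together with the following facts.

**Lemma A.1 (Matrix Bernstein; from [Tro15, Theorem 6.1.1]).** Let $Y_1,\dots,Y_m$ be independent copies of an $n\times n$ matrix $Y$. Suppose $\|Y\|\le L$ and $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le V$. With probability at least $1-n^{-5}$,
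$$\|\langle Y_r\rangle-\mathbb EY\|=O\big(\sqrt{V\log n/m}+L\log n/m\big).$$
If $Y\succeq0$, we may take $V=L\|\mathbb EY\|$, which gives $\|\sum_rY_r\|=O(m\|\mathbb EY\|+L\log n)$.

**Lemma A.2 (Dvoretzky–Kiefer–Wolfowitz [Mas90]).** The empirical distribution function of $m$ i.i.d. samples is uniformly within $t$ of the true one with probability at least $1-2\exp(-2mt^2)$.

**Lemma A.3 (Schur).** If $A,B\succeq0$, then $A\circ B\succeq0$ and $\|A\circ B\|\le\|B\|\max_iA_{ii}$.

**Lemma A.4 (Hermite expansion).** Let $\gamma,\gamma'$ be jointly Gaussian standard variables with correlation $t$. If the bounded functions $\psi,\chi$ have orthonormal Hermite coefficients $\hat\psi_k,\hat\chi_k$, then $\mathbb E\,\psi(\gamma)\chi(\gamma')=\sum_k\hat\psi_k\hat\chi_kt^k$.

## B Missing Proofs

### B.1 Proof of Lemma 2.4

Fix $i$ and a sign $a$. Apply Lemma A.2 to the variables equal to $z_{ri}(0)$ when $a_r=a$ and to $-\infty$ otherwise. After a union bound, the first regularity condition holds with error $O(\sqrt{\log n/m})$.

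With probability at least $1-n^{-4}$, all $|z_{ri}(0)|$ are at most $t_1=O(\sqrt{\log(mn)})$. Integrating the first condition up to $t_1$, and bounding the Gaussian tail beyond it, gives the second condition with error $O(\log(mn)/\sqrt m)\le m^{-1/3}$.

Finally, $u_i(0)$ is a normalized sum of independent centered sub-Gaussian variables. A union bound gives $\max_i|e_i(0)|=O(\sqrt{\log n})$. ∎

### B.2 Proof of Lemma 3.2

**The initial residual.** Given the signs,
$$\mathbb E\|u(0)\|^2\le n\Big(1+\frac1m\big(\textstyle\sum_ra_r\big)^2\Big),$$
and $\|u(0)\|$ is a $\sqrt n$-Lipschitz function of $W(0)$. Hoeffding's inequality for $\sum_ra_r$ and Gaussian concentration give $\|e(0)\|\le E_0$ with probability at least $1-\delta/2$.

**The test function.** Let $t_*=\sqrt{2\log2}$. Put $\psi(t)=\operatorname{sgn}t$ for $|t|\le t_*$, and $\psi(t)=-\operatorname{sgn}t$ otherwise. This function is odd, and
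$$\mathbb E\,\gamma\psi(\gamma)=0,\qquad2c_1:=\mathbb E\,\operatorname{sgn}(\gamma)\psi(\gamma)=2\Pr[|\gamma|\le t_*]-1>\tfrac12 .$$
In particular, its Hermite expansion starts at degree $3$.

Let $\Psi^0_{ri}=\psi(z_{ri}(0))$. Write $\Sigma_r,\Psi^0_r$ for the rows of $\Sigma,\Psi^0$, viewed as column vectors. By Lemma A.4, the off-diagonal entries of $\mathbb E\Sigma_r\Psi_r^{0\top}$ and $\mathbb E\Psi^0_r\Psi_r^{0\top}$ have absolute value at most $\mu^3$. Hence $\|\mathbb E\Psi^0_r\Psi_r^{0\top}\|\le1+n\mu^3\le2$.

Both $\mathbb E\Sigma_r\Sigma_r^\top$ and $\mathbb E\Psi^0_r\Psi_r^{0\top}$ are convex combinations of entrywise powers $G^{\circ k}$ with $k\ge1$. By Lemma A.3, their norms are at most $\|G\|$. Lemma A.1 with $L=n$, together with (4), now gives
$$\|\Sigma\|^2=\widetilde O(m\|G\|+n)=\widetilde O(mn\zeta),\qquad\|\Psi^0\|^2=\widetilde O(m+n).$$

**The two products.** Let $Y_r=\operatorname{diag}(\Sigma_r)\,G\operatorname{diag}(\Psi^0_r)$. Then $\|Y_r\|\le\|G\|$, and
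$$Y_rY_r^\top=G^2\circ\Sigma_r\Sigma_r^\top,\qquad Y_r^\top Y_r=G^2\circ\Psi^0_r\Psi_r^{0\top}.$$
The diagonal entries of $G^2$ are at most $1+\theta^2$. By Lemma A.3, we may take $V=(1+\theta^2)\|G\|$ in Lemma A.1. Also $\|\mathbb EY_r-2c_1I\|\le n\mu^4\le\theta_+^2\zeta^6$. Using (4), we obtain
$$\big\|G\circ\tfrac1m\Sigma^\top\Psi^0-2c_1I\big\|=\widetilde O(\theta_+\sqrt\zeta)\le\rho .$$
The same argument with $\Psi^0$ in place of $\Sigma$ gives $\|G\circ\frac1m\Psi^{0\top}\Psi^0-I\|\le\rho$.

**Centering.** Obtain $\Psi$ by subtracting from each column of $\Psi^0$ its mean. Then $\Psi^\top\Psi\preceq\Psi^{0\top}\Psi^0$. With Lemma A.3, this proves the first two bounds in Part 2.

The columns of $\Psi$ sum to zero, so $S(0)^\top\Psi=\frac12\Sigma^\top\Psi$. By Hoeffding's inequality, all column means of $\Sigma$ and $\Psi^0$ are $\widetilde O(m^{-1/2})$. Centering therefore changes $G\circ\frac1m\Sigma^\top\Psi^0$ by $\widetilde O(\|G\|/m)\le\rho$ in norm. This proves the third bound. Apart from the bound on $e(0)$, the failure probabilities sum to at most $n^{-3}$. ∎

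### B.3 Proof of Lemma 4.2

The standard binomial tail estimate gives
$$\Pr\Big[\sum_ra_r\le-t\sqrt m\Big]\ge\exp(-O(1+t^2))\qquad\text{for }0\le t\le\sqrt m/4.$$
If $\delta$ is below a suitable absolute constant, take $t$ to be a small multiple of $\sqrt{\log(1/\delta)}$. Otherwise take $t=0$, for which the probability is at least $\frac12$. In both cases, with probability at least $2\delta$, we have $\omega\ge1$ and $\omega=\Omega(\sqrt{\log(1/\delta)})$. By Hoeffding's inequality, $\omega=O(\sqrt{\log(1/\delta)})$ outside an event of probability $\delta/2$. This defines $\mathcal E$.

Fix signs in $\mathcal E$. The columns $(z_{rj}(0))_r$ are i.i.d. over $j$, because the $x_j$ are orthonormal. Each $e_j(0)-\omega$ is centered and sub-Gaussian with an absolute constant, and has variance at most $\frac12$. Moreover,
$$\mathbb E\,e_j(0)s_{rj}(0)=\frac\omega2+O(m^{-1/2}),\qquad\Pr[|z_{rj}(0)|\le\epsilon^2]\le0.8\epsilon^2 .$$
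The three estimates follow from the Bernstein and Hoeffding inequalities, with a union bound over the $m\le n\log n$ neurons. ∎
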